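# Bounds on the Speed of Rényi Polarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jizba–Arimitsu conditional Rényi entropy polarizes under Arıkan's transform, but the known proofs give no rate. We bound the speed that any invertible binary linear transform of length $N$ can reach, measured by the defect $\sum_k H_k(1-H_k)$ of the synthetic entropies.

At every order $0<\alpha<1$, the defect is $\Omega(\sqrt N)$ on nontrivial erasure and Gaussian channels. On erasure channels the exponent $1/2$ is optimal in the limit $\alpha\uparrow1$. At every finite order $\alpha>1$, the best defect is bounded in $N$. For every nontrivial channel with finite output it is asymptotic to $1/((\alpha-1)\ln2)$, as first $N\to\infty$ and then $\alpha\downarrow1$.

Finally, we show that at sufficiently large orders Arıkan's transform has defect at most $N^{\varepsilon}$ on erasure channels, but $\Omega(N^{2/3-\varepsilon})$ on a fixed nontrivial binary symmetric channel.

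## I. Introduction

Polarization turns many copies of a channel into synthetic channels that are almost noiseless or almost useless [3]. Zheng, Liu and Ling [2] proved that this also happens for the Jizba–Arimitsu entropy $H^J_\alpha$, and left the rate of convergence open. Hirche [1] derived their theorem from optimal Rényi bounds on information combining, attained by the binary symmetric channel (BSC) and the binary erasure channel (BEC). He also suggested that the order $\alpha$ affects which channels are hardest to polarize.

In this work we ask how far these polarization theorems can be strengthened, even when Arıkan's transform may be replaced by an arbitrary invertible matrix. The answer changes abruptly at the Shannon order. Table I summarizes the results. A channel is *nontrivial* if it is neither noiseless nor useless.

**Table I.** The defect on nontrivial binary-input channels with uniform input.

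| Transform | Order | Channel | Defect |
|---|---|---|---|
| every linear one | $0<\alpha\le1$ | BEC | $\Omega(\sqrt N)$ |
| every linear one | $0<\alpha<1$ | Gaussian | $\Omega(\sqrt N)$ |
| every linear one | $0<\alpha<1$ | finite output, positive transitions | $\Omega(\log\log N)$ |
| best linear one | $1<\alpha<\infty$ | finite output | $O(1)$, with sharp constant as $\alpha\downarrow1$ |
| Arıkan's | large $\alpha$ | BEC | at most $N^{O(\log\log\alpha/\log\alpha)}$ |
| Arıkan's | $\alpha\ge\alpha_0(p,\gamma)$ | BSC($p$) | $\Omega(N^\gamma)$, for any $\gamma<2/3$ |

The lower bounds for arbitrary transforms share one idea. A transform defines a path of probability measures whose endpoints do not depend on the transform, and only unpolarized indices make progress along this path. For $\alpha<1$, on erasure and Gaussian channels, log-concavity keeps each measure concentrated. This forces the path to be long.

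## II. Background and previous results

Logarithms are binary unless written $\ln$. Channels have a uniform binary input and, except for the Gaussian channel, a finite output. For $\alpha\ne1$ put
$$s=\alpha-1,\qquad q=2^{s},\qquad a=|\ln q|,\qquad H^J_\alpha(X|Y)=-\frac1s\log\frac{\sum_{x,y}p(x,y)^\alpha}{\sum_y p(y)^\alpha}.$$
The case $\alpha=1$ is defined by continuity. For Gaussian outputs, sums over $y$ become Lebesgue integrals.

From now on, $X$ and $Y$ are the input and output of $N$ independent uses of a channel $W$, and $U=GX$ with $G\in GL_N(\mathbb F_2)$. Define
$$H_k=H^J_\alpha(U_k|U^{k-1}Y),\qquad \Delta_\alpha(W,G)=\sum_{k=1}^N H_k(1-H_k),\qquad \Delta^*_\alpha(W,N)=\min_G\Delta_\alpha(W,G).$$
For Arıkan's transform $G_N$, with $N=2^n$, the theorems of [1], [2] amount to $\Delta_\alpha(W,G_N)=o(N)$. A defect of order $N^{1-1/\mu}$ corresponds to the *scaling exponent* $\mu$.

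Much is known at $\alpha=1$. Channel dispersion forces $\mu\ge2$ [8], and large kernels approach this value [6], [7]. For Arıkan's transform on symmetric channels, $3.579\le\mu<4.7$ [4], [5].

For $\alpha>1$, the closest work concerns Rényi uniformity of hashed sources [9]–[11]. Boundedness of $\Delta^*_\alpha$ is essentially a statement of that kind. What is new in that range is the matching converse and the sharp constant. We know of no earlier lower bound on the defect at any order $\alpha\ne1$.

We will use three published results.

**Fact A** (Brändén and Huh [13, Corollary 6]). Let $r$ be the rank function of a matroid on $N$ elements, and let $0<q\le1$. Then $\binom Nm^{-1}\sum_{|A|=m}q^{-r(A)}$ is log-concave in $m$.

**Fact B** (Brascamp and Lieb [14]). Under a density proportional to $e^{-V}$ on $\mathbb R^N$ with $\nabla^2V\succeq\alpha I$, the sum of the coordinates has variance at most $N/\alpha$.

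**Fact C** (Fazeli et al. [6, Eqs. (10), (11)]). Let $g(z)=(z(1-z))^b$ with $b>0$ sufficiently small. There is an invertible binary kernel of some size $\ell\ge2$ whose synthetic erasure probabilities $f_i(z)$ on BEC($z$) satisfy $\sum_i g(f_i(z))\le\ell^{1/2+5b}g(z)$ for all $z\in(0,1)$.

## III. Tilted distributions

Following [1], let $\tilde p(y)\propto p(y)^\alpha$ be the tilted output distribution of one channel use. Put $P(x,y)=\prod_i\tilde p(y_i)p(x_i|y_i)$. Let $\mathcal F_k=\sigma(U^k,Y)$, and regard $\pi_k=P(U^k|Y)$ as a random variable. On the support of $P$, define
$$\mu_k=\frac{\pi_k^s}{Z_k}P,\qquad Z_k=\mathbb E_P\,\pi_k^s=q^{-(H_1+\dots+H_k)}. \tag{1}$$
The last equality is the chain rule for $H^J_\alpha$. A similar change of measure appears in [17].

The endpoints $\mu_0$ and $\mu_N$ are product measures that do not depend on $G$. Given $\mathcal F_k$, the measures $\mu_k$ and $P$ have the same conditional law. Moreover,
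$$\mu_k=\frac{w_k}{K_k}\,\mu_{k-1},\qquad w_k=P(U_k|\mathcal F_{k-1})^s,\qquad K_k=q^{-H_k}.$$
If $p=P(U_k=0|\mathcal F_{k-1})$, the conditional mean of $w_k$ is $\bar w_k=p^\alpha+(1-p)^\alpha$. It lies between $1$ and $1/q$, so $H_k\in[0,1]$.

We write $C_k$ for the kernel of the first $k$ rows of $G$, and $D_k=\sum_{i\le k}(1-H_i)$. We also need the function
$$\psi(H)=\frac{(q^H-1)(q^{1-H}-1)}{|q-1|}=\frac{2\sinh\frac{aH}2\,\sinh\frac{a(1-H)}2}{\sinh\frac a2}=\frac{2}{\coth\frac{aH}2+\coth\frac{a(1-H)}2}.$$
From $\sinh x\ge x$ and $\coth x\ge1/x$ we get
$$\frac{a^2}{2\sinh(a/2)}\,H(1-H)\le\psi(H)\le aH(1-H). \tag{2}$$
Bounding a convex function by its chord between $1$ and $1/q$ gives
$$\mathbb E_{\mu_{k-1}}[\bar w_k-K_k]_+\le K_k\,\psi(H_k). \tag{3}$$
On the BEC, $U_k$ is either determined or uniform given $\mathcal F_{k-1}$. Then $w_k=\bar w_k\in\{1,1/q\}$ and (3) is an equality, so
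$$d_{\rm TV}(\mu_{k-1},\mu_k)=\psi(H_k)\qquad\text{on the BEC.} \tag{4}$$
For other channels, the following lemma replaces (4).

**Lemma III.1** (Cost of moving mass). *For every channel, every event $B$ and all $j\le k$,*
$$\mu_k(B)-2\mu_j(B)\le c_\alpha\sum_{j<i\le k}H_i(1-H_i),$$
*where $c_\alpha=65/\alpha$ for $0<\alpha<1$ and $c_\alpha=a(1+24\sqrt s)$ for $1<\alpha\le2$. This remains true if $U$ is any bijective function of $X$.*

*Proof.* Let $b_i=P(B|\mathcal F_i)$, $\phi(b)=2b-b^2$ and $M_i=\mathbb E_{\mu_i}\phi(b_i)$. Since $\mu_i(B)\le M_i\le2\mu_i(B)$, it suffices to bound $M_i-M_{i-1}$. We take expectations under $\mu_{i-1}$ and drop the index from $w,\bar w,K,H$. Thus $M_i=\mathbb E[w\phi(b_i)]/K$.

By concavity, $\mathbb E\phi(b_i)\le M_{i-1}$. Also $w\le1$ if $s>0$, and $w\ge1$ if $s<0$. Hence
$$M_i-M_{i-1}\le\frac{\mathbb E[w-K]_+}{K}=\frac{\mathbb E[K-w]_+}{K}\le|q^H-1|. \tag{5}$$

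For a second bound, condition on $\mathcal F_{i-1}$. Let $v$ and $V$ be the conditional variances of $b_i$ and $w$. The conditional mean of $\phi(b_i)$ is $\phi(b_{i-1})-v$. Since $\phi$ is 2-Lipschitz, its conditional covariance with $w$ is at most $2\sqrt{vV}\le\bar wv+V/\bar w$. Together with $0\le\phi\le1$, this gives
$$\mathbb E[w\phi(b_i)|\mathcal F_{i-1}]\le\bar w\,\phi(b_{i-1})+R,\qquad R=\min\{\bar w,V/\bar w\}.$$
By (2) and (3),
$$M_i-M_{i-1}\le aH(1-H)+\mathbb ER/K. \tag{6}$$

Put $\delta=|1-2p|$. If $p\in\{0,1\}$, then $V=0$. Otherwise, the mean value theorem and the inequality $\sqrt{p(1-p)}\,|\ln\frac p{1-p}|\le\delta$ give
$$V=p(1-p)\big(p^s-(1-p)^s\big)^2\le s^2\delta^2\max\{p^s,(1-p)^s\}^2 .$$
Thus $R\le2s^2\delta^2$ for $0<s\le1$. For $s<0$ we get $R\le16\delta^2$, using $R\le\bar w\le2$ when $\delta>1/2$.

Every nonzero term of $q\bar w-1=\sum_{m\ge1}\binom\alpha{2m}\delta^{2m}$ has the sign of $s$. Therefore
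$$\tfrac12\alpha|s|\,\mathbb E\delta^2\le|q^{1-H}-1|\le|s|(1-H).$$
So the last term of (6) is at most $8s^2(1-H)$ for $s>0$, and at most $32(1-H)/\alpha$ for $s<0$.

For $s<0$, use (5) when $H\le1/2$ and (6) otherwise. For $s>0$, use (6) when $H\ge\sqrt s/2$. For smaller $H$, use (5) and $q^H-1\le aqH\le a(1+3\sqrt s)H(1-H)$. ∎

## IV. Rényi bounds on the polarization defect

### A. Bounds for $\alpha\le1$

We begin with the BEC, where the bound is explicit at every length.

**Theorem IV.1** (BEC bound). *Let $0<\alpha\le1$ and $W=\mathrm{BEC}(\epsilon)$ with $0<\epsilon<1$. Let*
$$z=\frac{\epsilon^\alpha}{\epsilon^\alpha+2^{1-\alpha}(1-\epsilon)^\alpha}$$
*be its tilted erasure probability. Then, for every $N$,*
$$\Delta^*_\alpha(W,N)\ge\tfrac14\,z(1-z)\sqrt N .$$

*Proof.* By continuity we may assume $\alpha<1$. Let $\mathcal E$ be the set of erased positions and $S=|\mathcal E|$. Let $r_k$ be the column rank function of the first $k$ rows of $G$. Then $\pi_k=2^{-r_k(\mathcal E)}$, so
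$$\mu_k(\mathcal E)\propto\Big(\frac z{1-z}\Big)^{|\mathcal E|}q^{-r_k(\mathcal E)} .$$
Under $\mu_0$ and $\mu_N$, the variable $S$ is binomial with parameters $z$ and $z'=z/(z+q(1-z))$, respectively. Note that $z'-z\ge(1-q)z(1-z)$.

We first bound the variance of $S$. Let $\nu$ be its law under $\mu_k$, and let $\beta$ be the binomial law on $\{0,\dots,N\}$ with the same mean. By Fact A, $\nu/\beta$ is log-concave, so $\{\nu\ge\beta\}$ is an interval $[m_1,m_2]$. Hence
$$\mathrm{Var}\,\nu-\mathrm{Var}\,\beta=\sum_m(\nu(m)-\beta(m))(m-m_1)(m-m_2)\le0,$$
and $\mathrm{Var}_{\mu_k}S\le N/4$.

Since $w_k\in[1,2]$, the means of $S$ under $\mu_{k-1}$ and $\mu_k$ differ by $|\mathrm{Cov}_{\mu_{k-1}}(S,w_k)|/K_k\le\sqrt N/4$. Under any mixture of these two measures, $S$ therefore has variance at most $N/4+N/64<N/3$.

We now follow the phase of $\chi(\mu)=\mathbb E_\mu e^{i\theta S}$, where $\theta=N^{-1/2}$. If $S$ has mean $m$ and variance at most $N/3$ under $\mu$, then $\mathrm{Re}\,(e^{-i\theta m}\chi(\mu))\ge5/6$. On the set of such measures,
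$$\vartheta(\mu)=\theta m+\mathrm{Arg}\big(e^{-i\theta m}\chi(\mu)\big)$$
is thus a continuous argument of $\chi$. Along the segment from $\mu_{k-1}$ to $\mu_k$, the point $\chi$ travels a distance of at most $2d_{\rm TV}(\mu_{k-1},\mu_k)$, and $|\chi|\ge5/6$ throughout. By (4) and (2),
$$\vartheta(\mu_N)-\vartheta(\mu_0)\le\tfrac{12}5\,a\,\Delta_\alpha(W,G).$$
Computing the same difference along the binomial laws gives
$$\vartheta(\mu_N)-\vartheta(\mu_0)=\int_z^{z'}\frac{N\sin\theta\;dt}{|1-t+te^{i\theta}|^2}\ge\tfrac56\sqrt N\,(1-q)z(1-z).$$
The theorem follows, because $(1-q)/a\ge1/(2\ln2)$ and $25/(144\ln2)>1/4$. ∎

The exponent cannot be raised uniformly over $\alpha<1$.

**Proposition IV.2.** *For every $\varepsilon>0$ there are $\ell\ge2$ and $\alpha_1<1$ such that $\Delta^*_\alpha(W,N)\le2N^{1/2+\varepsilon}$ for every BEC $W$, every $\alpha\in[\alpha_1,1]$ and every $N=\ell^n$.*

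*Proof.* By continuity, assume $\alpha<1$. Take the kernel of Fact C with $6b\le\varepsilon$. Apply it to a channel whose outputs either determine the input or leave it uniform, and let $z$ be the tilted probability of the second case.

Each synthetic channel is again of this kind, with parameter $z_i=\mu_{i-1}(r_i>r_{i-1})$. Under $P$ this event has probability $f_i(z)$, and (1) gives $\mu_{i-1}\le q^{-\ell}P$. Applying this inequality to the event and to its complement,
$$\sum_i g(z_i)\le q^{-2b\ell}\,\ell^{1/2+5b}g(z)\le\ell^{1/2+\varepsilon}g(z)$$
once $\alpha$ is close enough to $1$. Iterate $n$ times. Finally, $q^{-H}=1-z+z/q$ implies $z\le H\le2z$, so $H(1-H)\le2g(z)$. ∎

On the Gaussian channel, ordinary convexity takes the place of Fact A.

**Theorem IV.3** (Gaussian bound). *Let $0<\alpha<1$ and $h>0$, and let $W$ add standard Gaussian noise to $h(-1)^x$. Then $\Delta^*_\alpha(W,N)=\Omega(\sqrt N)$.*

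*Proof.* By (1), $\mu_k(x,y)\propto p(x,y)\big(\sum_{c\in C_k}p(x+c,y)\big)^{s}$. The vector with entries $\xi_i=(-1)^{X_i}Y_i$ therefore has density proportional to
$$\exp\Big(-\frac\alpha2\sum_i(\xi_i-h)^2\Big)\Big(\sum_{c\in C_k}e^{-2h\sum_ic_i\xi_i}\Big)^{\alpha-1}.$$
The second factor is log-concave because $\alpha<1$. By Fact B, $S=\sum_i\xi_i$ has variance at most $\sigma^2=N/\alpha$ under every $\mu_k$.

Let $m_k=\mathbb E_{\mu_k}S$. For $k=N$ the second factor is constant. For $k=0$ it is the product of the strictly increasing functions $(1+e^{-2h\xi_i})^{\alpha-1}$. Hence $m_0-m_N=\kappa N$ for some $\kappa=\kappa(h,\alpha)>0$. Since $\mu_{k-1}\le2\mu_k$, we also have
$$(m_k-m_{k-1})^2\le\mathbb E_{\mu_{k-1}}(S-m_k)^2\le2\sigma^2 .$$

Starting from $k=0$, cut the index range whenever the mean has dropped by at least $8\sigma$ since the last cut. Each such drop is at most $10\sigma$, so there are at least $\kappa N/(10\sigma)-1$ complete intervals $(j,k]$.

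For each interval let $B=\{S\le(m_j+m_k)/2\}$. Chebyshev's inequality gives $\mu_k(B)-2\mu_j(B)\ge13/16$. Apply Lemma III.1 and sum over the intervals. ∎

For channels such as the BSC we have no variance bound of this kind, and we prove a weaker statement.

**Theorem IV.4.** *Let $0<\alpha<1$, and let $W$ be nontrivial with finite output and strictly positive transition probabilities. Then $\Delta^*_\alpha(W,N)=\Omega(\log\log N)$.*

*Proof.* Below, $c,C>0$ depend only on $W$ and $\alpha$, and may change from line to line. Put $L_k=k+\log\pi_k$ and $A_k=\mathbb E_PL_k\in[0,N]$. By (1), $\mu_k=2^{-|s|(L_k-D_k)}P$.

Obtain $P_\theta$ from $P$ by replacing each $X_i$, independently with probability $\theta$, by a fresh uniform bit. By positivity, $D(P_\theta\|P)\le C\theta^2N$.

The number $A_k$ is the relative entropy to the uniform law, conditionally on $Y$, of $X$ plus a uniform element of $C_k$. By convexity and Shearer's lemma, the replacement multiplies this relative entropy by at most $1-\theta$. Gibbs' inequality then gives $\mathbb E_{P_\theta}L_k\le(1-\theta)A_k$. Changing measure in $2^{-|s|D_k}=\mathbb E_P2^{-|s|L_k}$ and using Jensen's inequality,
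$$D_k\le\mathbb E_{P_\theta}L_k+D(P_\theta\|P)/|s|\le(1-\theta)A_k+C\theta^2N .$$
We may assume $C\ge1$. The choice $\theta=A_k/(2CN)$ yields
$$A_k-D_k\ge cA_k^2/N\ge cD_k^2/N .$$

Let $B=\{L_k\le(A_k+D_k)/2\}$. The formula for $\mu_k$ gives $\mu_k(B^c)\le2^{-cD_k^2/N}$.

Changing one pair $(x_i,y_i)$ changes each summand of $\pi_k=\sum_{v\in C_k}\prod_lp(x_l+v_l|y_l)$ by a bounded factor. So $L_k$ has bounded differences, and McDiarmid's inequality gives $P(B)\le2^{-cD_k^4/N^3}$. Since $\mathbb E_P2^{-L_j}=1$, Hölder's inequality gives
$$\mu_j(B)\le2^{|s|D_j}P(B)^\alpha\le2^{D_j-cD_k^4/N^3}.$$

The sequence $D_k$ rises in steps of at most one, from $0$ to a fixed positive multiple of $N$. Fix a small $\varepsilon_0>0$, put $\varepsilon_{l+1}=\varepsilon_l^5$, and let $k_l$ be the first index with $D_{k_l}\ge\varepsilon_lN$.

Whenever $\varepsilon_l\ge N^{-1/5}$, our estimates with $j=k_{l+1}$ and $k=k_l$ give $\mu_k(B)-2\mu_j(B)=1-o(1)$, uniformly in $l$. There are $\Omega(\log\log N)$ such intervals, and they are disjoint. Lemma III.1 completes the proof. ∎

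### B. Bounds for $\alpha>1$

Above the Shannon order the best defect no longer grows. The construction adds one vector at a time to a linear code while controlling a moment, a technique familiar from [12].

**Theorem IV.5.** *Let $W$ have finite output.*

1. *For every $N$ and $1<\alpha\le2$, some $G$ satisfies $\sum_k\psi(H_k)\le1$. Consequently, $\Delta^*_\alpha(W,N)\le2\sinh(a/2)/a^2$. For $2<\alpha<\infty$, we have $\Delta^*_\alpha(W,N)\le(\alpha-1)/(\ln2)^2$.*
2. *If $W$ is nontrivial and $1<\alpha\le2$, then*
$$\liminf_{N\to\infty}\Delta^*_\alpha(W,N)\ge\frac1{a\,(1+24\sqrt{\alpha-1})},$$
*even if nonlinear bijections are allowed.*
3. *If $W$ is a nontrivial BEC and $1<\alpha\le2$, then $\min_G\sum_k\psi(H_k)\to1$ as $N\to\infty$.*

As $\alpha\downarrow1$, the bounds on $\Delta^*_\alpha$ in parts 1 and 2 are both asymptotic to $1/((\alpha-1)\ln2)$.

*Proof.* We choose the subspaces $\{0\}=C_N\subset\dots\subset C_0$ successively. Any complete flag arises from some $G$.

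Let $f(x,y)=2^kP(x+C_k|y)$. In this proof, expectations refer to a uniform $x$ and an independent $y\sim\tilde p^{\otimes N}$. Then $\mathbb E[f|y]=1$ and $Q_k:=\mathbb Ef^\alpha=q^{D_k}$.

Adjoining a vector $v\notin C_k$ replaces $f$ by $f^v(x,y)=\frac12(f(x,y)+f(x+v,y))$. By convexity $\mathbb E(f^v)^\alpha\le Q_k$ for all $v$, with equality for $v\in C_k$. So the best $v\notin C_k$ does at least as well as a uniform $v\in\mathbb F_2^N$. Let $f'$ be a conditionally independent copy of $f$ given $y$. For the best $v$,
$$q^{H_k}Q_k=qQ_{k-1}\le\tfrac12\mathbb E(f+f')^\alpha=\mathbb E\,f(f+f')^s. \tag{7}$$

Suppose $s\le1$. The function $\tau(x)=x(x+1)^s-x^{1+s}$ is concave. Indeed,
$$\tau''(x)=s(x+1)^{s-2}\big[(1+s)x+2-(1+s)x(1+1/x)^{2-s}\big]\le0$$
by Bernoulli's inequality and $(1+s)(2-s)\ge2$. Two applications of Jensen's inequality bound the right side of (7) by $\mathbb Ef(f+1)^s\le Q_k+q-1$. Thus $q^{H_k}-1\le(q-1)/Q_k$, and
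$$\psi(H_k)\le\frac{q^{1-H_k}-1}{Q_k}=\frac1{Q_{k-1}}-\frac1{Q_k}.$$
Since $Q_0=1$, the sum telescopes to at most $1$. Now apply (2).

Suppose $s>1$, and weight the underlying probability measure by $f$. Jensen's inequality gives $\mathbb Eff'^s=\mathbb Ef^s\le Q_k^{(s-1)/s}$. Minkowski's inequality in $L^s$ then turns (7) into $2^{H_k}\le1+2^{-D_k/s}$. Hence
$$\sum_kH_k(1-H_k)=\sum_kH_k(D_k-D_{k-1})\le\frac1{\ln2}\int_0^\infty2^{-D/s}\,dD=\frac s{(\ln2)^2}.$$
This proves part 1.

If $W$ is nontrivial, then $p(x|y)$ is not constant on its support. So $\mu_0$ and $\mu_N$ are $N$-th powers of two different distributions. There are therefore events $B$, independent of the transform, with $\mu_0(B)\to0$ and $\mu_N(B)\to1$. Part 2 follows from Lemma III.1. Part 3 follows from part 1, equation (4) and the triangle inequality. ∎

## V. Polarization under Arıkan's transform

Write $H$ for the order-$\alpha$ entropy of $W$, and $H^\pm$ for that of the synthetic channels $W^\pm$. The chain rule gives $H^++H^-=2H$.

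At $\alpha=2$ and $\alpha=3$, Hirche's BSC and BEC bounds coincide [1], so $H^\pm$ depend on $H$ alone. At these two orders, channels of equal entropy have the same defect at every length. At large orders the two extremal channels behave very differently.

**Theorem V.1** (Separation of the BEC and the BSC).

1. *For $\alpha\ge5$, every BEC $W$ and every $N=2^n$,*
$$\Delta_\alpha(W,G_N)\le N^{(2+\ln\ln a)/\ln a}.$$
2. *For $0<p<1/2$ and $0<\gamma<2/3$, there are $c>0$ and $\alpha_0$ such that, for every finite $\alpha\ge\alpha_0$ and every $N=2^n$,*
$$\Delta_\alpha(\mathrm{BSC}(p),G_N)\ge cN^\gamma .$$

As $\alpha\to\infty$, the scaling exponent therefore tends to $1$ on the BEC, while it is at least $3-o(1)$ on a fixed BSC.

We describe a channel by the law of its bias $\delta=|p(0|y)-p(1|y)|$ under the tilted output distribution. Then
$$q^{1-H}=\tfrac12\mathbb E\big[(1+\delta)^\alpha+(1-\delta)^\alpha\big]. \tag{8}$$
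Let $\delta_1,\delta_2$ be independent copies of $\delta$. The bias of $W^-$ is $T_-(\delta_1,\delta_2)=\delta_1\delta_2$. By Bayes' rule, the law of the bias of $W^+$ is obtained by normalizing two branches:
$$T_+(\delta_1,\delta_2)=\frac{\delta_1+\delta_2}{1+\delta_1\delta_2}\ \text{ with weight }(1+\delta_1\delta_2)^\alpha,\qquad\frac{|\delta_1-\delta_2|}{1-\delta_1\delta_2}\ \text{ with weight }(1-\delta_1\delta_2)^\alpha. \tag{9}$$
The maps $T_\mp$ are the series and parallel laws of the Ising model, see [15]. The involution $t^*=(1-t)/(1+t)$ interchanges them. We abbreviate $t^\pm=T_\pm(t,t)$.

For large $\alpha$ the second branch in (9) is rare. We must show that its effect does not accumulate over arbitrarily many levels. This is an instance of the irrelevance of weak disorder, in the sense of Harris [16]. Define
$$\Lambda(t)=\int_0^t\frac{d\tau}{\sqrt{\tau(1-\tau^2)}},\qquad\omega(x)=\exp\big(\alpha^{3/2}[x]_++\alpha^{1/2}[-x]_+\big).$$
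Call a channel *concentrated at $t$* if $\xi=\Lambda(\delta)-\Lambda(t)$ satisfies
$$\mathbb E\xi=0,\qquad\mathbb E\,\xi^2\omega(\xi)\le\alpha^{-4}.$$

**Lemma V.2** (Stability). *Let $I\subset(0,1)$ be compact, and let $\alpha$ be sufficiently large depending on $I$. If $W$ is concentrated at $t\in I$, then $W^\pm$ is concentrated at a point within $\alpha^{-2}$ of $t^\pm$. Moreover, $H=1-\log(1+t)+O(1/\alpha)$.*

**Lemma V.3** (Growth). *Let $g(t)=(tt^*)^{2/3}$. Then $g(t^-)+g(t^+)\ge2^{2/3}g(t)$ on $(0,1)$, and $\max_\pm g(t^\pm)/g(t)\to2^{2/3}$ at both endpoints.*

Both lemmas are proved in the Appendix. We combine them with the test function method used at $\alpha=1$ in [4], [6].

*Proof of Theorem V.1.* For the BEC and its descendants, $\delta\in\{0,1\}$. Equation (8) and the chain rule give
$$q^{1-H^-}-1=\frac{(q^{1-H}-1)^2}{q-1},\qquad q^{H^+}-1=\frac{(q^H-1)^2}{q-1}.$$
This recursion is symmetric under $H\mapsto1-H$, so consider $H\le1/2$. We have $H^-\le2H$. By convexity $q^H-1\le2H(\sqrt q-1)$, so $aH^+\le4H^2\le2H$.

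For $0<b\le1$, the function $\varphi(H)=\min\{H,1-H\}^b$ therefore satisfies
$$\varphi(H^-)+\varphi(H^+)\le2^b(1+a^{-b})\,\varphi(H).$$
Also $H(1-H)\le\varphi(H)\le1$. Taking $b=\ln\ln a/\ln a$ and iterating proves part 1.

For part 2, note that BSC($p$) is concentrated at $t_0=1-2p$. Put $g_\varepsilon=[g-\varepsilon]_+$ and $I=\{g\ge\varepsilon\}$, with $0<\varepsilon<g(t_0)$. We claim that, for small $\varepsilon$,
$$g_\varepsilon(t^-)+g_\varepsilon(t^+)>2^\gamma g_\varepsilon(t)\qquad\text{for all }t\in I. \tag{10}$$
By Lemma V.3 there is $g_0>0$ such that $g(t)\le g_0$ implies $\max_\pm g(t^\pm)\ge2^\gamma g(t)$. For such $t\in I$, the left side of (10) is at least $2^\gamma g(t)-\varepsilon>2^\gamma g_\varepsilon(t)$. If instead $g(t)>g_0$, the left side is at least $2^{2/3}g(t)-2\varepsilon$. This exceeds $2^\gamma g(t)$ for small $\varepsilon$, proving the claim.

By compactness, (10) survives perturbations of $t^\pm$ of size $\alpha^{-2}$ when $\alpha$ is large. Apply Lemma V.2 level by level, discarding every channel whose point of concentration leaves $I$. Discarded channels have $g_\varepsilon=0$, so the sum of $g_\varepsilon$ over the remaining ones grows by a factor of at least $2^\gamma$ per level.

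Since $g_\varepsilon\le1$, at least $g_\varepsilon(t_0)N^\gamma$ channels remain at length $N$. By Lemma V.2, their entropies lie in a fixed compact subinterval of $(0,1)$. ∎

## VI. Conclusions

For $\alpha\le1$, no linear transform can improve the $o(N)$ defect of [1], [2] beyond order $\sqrt N$ for all channels. For $\alpha>1$ the defect can be made bounded, and we have found its sharp size near the Shannon order. Arıkan's own transform passes the square-root barrier at large orders on the BEC, but not on a fixed BSC.

Several questions remain. For fixed $\alpha<1$ we do not know whether $N^{1/2+o(1)}$ is attainable, and for the BSC our lower bound over all linear transforms is only of order $\log\log N$. The matrices of Theorem IV.5 are found by exhaustive search, and efficient constructions would be of interest. Finally, the threshold $\alpha_0$ in Theorem V.1 is not explicit.

## Appendix

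### A. Proof of Lemma V.2

Put $\eta=\alpha^{-4}$. Asymptotic statements refer to $\alpha\to\infty$ and are uniform over $t\in I$ and over the channel.

We have $0\le\omega(x)-1\le\alpha^{3/2}|x|\omega(x)$. By the Cauchy–Schwarz inequality, every bounded random variable $\zeta$ with $\mathbb E\zeta^2\omega(\zeta)\le\eta$ thus satisfies
$$\mathbb E\omega(\zeta)=1+o(1),\qquad|\mathbb E\zeta\omega(\zeta)-\mathbb E\zeta|\le\alpha^{3/2}\eta,\qquad\mathbb E|\zeta|\le\alpha^{-2}. \tag{11}$$

*The maps in the coordinate $\Lambda$.* The number $\Lambda(1)$ is finite, and $\Lambda^{-1}$ is increasing and 1-Lipschitz. Substitution shows that $\Lambda(t^*)=\Lambda(1)-\Lambda(t)$. Define $f_\pm$ by
$$f_\pm(\Lambda(t_1),\Lambda(t_2))=\Lambda(T_\pm(t_1,t_2)).$$
These functions are symmetric, nondecreasing in each variable, continuous, and smooth in the interior. Direct differentiation gives
$$(\partial_1f_-)^2=\frac{t_2(1-t_1^2)}{1-t_1^2t_2^2}\le t_2 . \tag{12}$$
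The same formula holds for $f_+$ with $t_i^*$ in place of $t_i$. At $t_1=t_2=t$, both partial derivatives equal a number $\kappa_0$ whose square is $t/(1+t^2)$ or $t^*/(1+t^{*2})$. We can therefore fix $\varepsilon>0$ and $\rho<1$ with $2(\kappa_0^2+\varepsilon)\le\rho$ throughout $I$.

Fix a sign. Let $\xi_i=\Lambda(\delta_i)-\Lambda(t)$, $\omega_i=\omega(\xi_i)$ and
$$F=\Lambda(T_\pm(\delta_1,\delta_2))-\Lambda(t^\pm).$$
Change the two arguments one at a time, starting from $(t,t)$. By (12), the first change has Lipschitz constant bounded away from $1$, and the second has constant at most $1$. Averaging over the two orders gives a constant $\kappa<1$, depending only on $I$, with
$$[F]_+\le\kappa([\xi_1]_++[\xi_2]_+),\qquad[-F]_+\le\kappa([-\xi_1]_++[-\xi_2]_+). \tag{13}$$
In particular, $\omega(F)\le(\omega_1\omega_2)^\kappa$ and $F^2\le2(\xi_1^2+\xi_2^2)$.

*The main branch.* Put $V=1$ for $W^-$, and $V=\big((1+\delta_1\delta_2)/(1+t^2)\big)^\alpha$ for $W^+$. The function $\ln(1+\delta_1\delta_2)$ is nondecreasing and 1-Lipschitz in each $\xi_i$. Hence
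$$V\le(\omega_1\omega_2)^{1/\sqrt\alpha},\qquad\mathbb EV\ge e^{-2\alpha\mathbb E|\xi|}=1-o(1). \tag{14}$$
We claim that, for large $\alpha$, pointwise
$$VF^2\omega(F)\le\big[\kappa_0^2(\xi_1+\xi_2)^2+\varepsilon(\xi_1^2+\xi_2^2)\big]\,\omega_1\omega_2 . \tag{15}$$
By Taylor's theorem there is $r>0$, independent of $\alpha$, such that $F^2$ is at most the bracket whenever $\max_i|\xi_i|\le r$. Since $V\omega(F)\le\omega_1\omega_2$, this proves (15) in that region. Outside it, $\omega_1\omega_2\ge e^{r\sqrt\alpha}$, so
$$V\omega(F)\le(\omega_1\omega_2)^{\kappa+1/\sqrt\alpha}\le\tfrac\varepsilon2\,\omega_1\omega_2,$$
and (15) follows again.

Taking expectations in (15), and using $\mathbb E\xi=0$ and (11),
$$\mathbb E\,VF^2\omega(F)\le\rho\eta\,\mathbb E\omega(\xi)+2\kappa_0^2\big(\mathbb E\xi\omega(\xi)\big)^2\le(\rho+o(1))\eta .$$

*The second branch of $W^+$.* On the same scale as $V$, its weight is at most $(1+t^2)^{-\alpha}$. Its bias is at most $T_+(\delta_1,\delta_2)$, so its displacement $F'$ from $\Lambda(t^+)$ satisfies $F'\le F$. Also $|F'|\le\Lambda(1)$. By (13),
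$$F'^2\omega(F')\le\Lambda(1)^2e^{\Lambda(1)\sqrt\alpha}\,\omega_1\omega_2 .$$
By (11), the weighted contribution of this branch is exponentially small in $\alpha$, hence $o(\eta)$.

The total weight is at least $1-o(1)$ by (14). If $\delta^\pm$ denotes the bias of $W^\pm$, then $\zeta=\Lambda(\delta^\pm)-\Lambda(t^\pm)$ therefore satisfies
$$\mathbb E\zeta^2\omega(\zeta)\le(\rho+o(1))\eta .$$

*Recentering.* Let $d=\mathbb E\zeta$. By (11), $|d|\le\alpha^{-2}$, so $\omega(\zeta-d)\le e^{1/\sqrt\alpha}\omega(\zeta)$. Expanding the square and using (11) again,
$$\mathbb E(\zeta-d)^2\omega(\zeta)=\mathbb E\zeta^2\omega(\zeta)-d^2+o(\eta).$$
Thus $\mathbb E(\zeta-d)^2\omega(\zeta-d)\le\eta$ for large $\alpha$. So $W^\pm$ is concentrated at $\Lambda^{-1}(\Lambda(t^\pm)+d)$, which is within $\alpha^{-2}$ of $t^\pm$.

*The entropy.* We have
$$e^{-\alpha|\xi|}\le\Big(\frac{1+\delta}{1+t}\Big)^\alpha\le\omega(\xi).$$
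By (11) and Jensen's inequality, the middle term has mean $1+o(1)$. By (8), $q^{1-H}$ is then within a constant factor of $(1+t)^\alpha$, which gives the last claim. ∎

### B. Proof of Lemma V.3

Put $u=tt^*$, $x=t/(1+t^{*2})$ and $y=t^*/(1+t^2)$. Substitution gives
$$g(t^-)=(2x)^{2/3}g(t),\qquad g(t^+)=(2y)^{2/3}g(t).$$
Since $\max\{x,y\}\to1$ at both endpoints, the limit statement follows.

It remains to show $x^{2/3}+y^{2/3}\ge1$. In the identity
$$A^3+B^3-1+3AB=(A+B-1)(A^2-AB+B^2+A+B+1),$$
the last factor is positive for $A,B\ge0$. With $A=x^{2/3}$ and $B=y^{2/3}$, our claim is therefore equivalent to $27x^2y^2\ge(1-x^2-y^2)^3$.

From $t+t^*=1-u$ we obtain $(1+t^2)(1+t^{*2})=2(1-u)^2$, and then
$$xy=\frac u{2(1-u)^2},\qquad x+y=\frac{2-5u+u^2}{2(1-u)},\qquad1-x^2-y^2=\frac{u(16-9u+u^2)}{4(1-u)} .$$
The claim becomes
$$u(1-u)(16-9u+u^2)^3\le432 . \tag{16}$$
Since $(1-u)^2\ge4u$, we have $u\le3-2\sqrt2<1/5$. On this range the left side of (16) is increasing, because its logarithmic derivative is at least $5-\frac54-\frac{27}{14}>0$.

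At $u=3-2\sqrt2$ we have $t=t^*=\sqrt2-1$ and $x=y=2^{-3/2}$, so equality holds there. This proves (16). ∎
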